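# Reusing Reinforcement Learning Policies, with Nearly Instance-Optimal Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level environments, in which a map connects rooms with unknown dynamics and a planner composes policies trained in the individual rooms. We ask how much training a room needs before it can be reused in every map with a guarantee of near-optimality, and we answer room by room. For a room $R$ with $k$ exits, we identify a quantity $C_R(\varepsilon)$ such that any learner guaranteeing a loss of at most an $\varepsilon$-fraction of the value per room needs $(C_R(\varepsilon)-1)/2$ training runs on $R$. We give a learner that serves any sequence of maps with $\tilde O(k^6)\,C_R(\varepsilon/\kappa)$ runs in total, where $\kappa=O(k^3\log(k/\varepsilon))$. Its library is never larger than the smallest library of accuracy $\varepsilon/\kappa$. The usual rule, retraining for the task at hand, can be exponentially worse. We also characterize exactly, by a local inequality, the libraries that achieve value $(V^*)^{1+\varepsilon}$ in every map. This yields a similar bound on library size for that end-to-end guarantee, with the horizon entering only through logarithms.

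## 1 Introduction

A two-level environment is a *map* whose vertices are *rooms*, each a Markov decision process (MDP) with unknown dynamics. Delgrange et al. [1] control it by training low-level policies with reinforcement learning (RL) and synthesizing a planner that chooses among them. The attraction is reuse. Think of many warehouses assembled from a few kinds of aisle. Training should be paid for once per kind of aisle, and a new floor plan should cost only a planning step.

The guarantees of [1] say that the value of the composed controller is predicted accurately. They do not say that it is close to optimal, and with one policy per door it need not be (Example 1). The right behavior in a room depends on the values of its exits, which depend on the map. A grid over these values gives a number of policies exponential in the number $k$ of exits [2], even when a handful would do. Moreover, $k$ is large whenever the agent carries state through a door, since each such state is a separate exit.

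We ask whether a learner that knows nothing about a room can make it reusable, with a formal guarantee, for roughly the least training that this room permits.

*Framework.* For each room we store an inner model, which lists what the library achieves, and an outer model, which lists inequalities that every policy obeys. We plan in the inner model and certify the plan against the outer one. When certification fails, a local search over exit rewards produces one new policy or inequality. The search stops only at an object that is interchangeable with a member of *every* sufficiently accurate model, including the unknown smallest one.

*Advantages and limits.* The bound on training runs depends neither on the number of states of a room nor on the number or size of the maps. RL is used as a black box, and all overheads are polynomial in $k$. The comparison is with the optimum at the finer accuracy $\varepsilon/\kappa$, and we do not know whether such a gap is necessary. Constants are not optimized, and we report no experiments.

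*Contributions.*

1. *A lower bound for every room.* Any correct learner needs $(C_R(\varepsilon)-1)/2$ training runs on $R$ (Thm. 1).
2. *A learner that nearly meets it.* The local search (Thm. 2) gives a learner with $\tilde O(k^6)\,C_R(\varepsilon/\kappa)$ runs over its lifetime (Thm. 3). This is the main result. On some rooms it stores at most $k$ policies where retraining on demand stores $2^{\Omega(k)}$ (Thm. 6).
3. *End-to-end guarantees.* We give a necessary and sufficient local condition for near-optimality in every map (Thm. 4), and obtain nearly minimal libraries for this criterion too (Thm. 5).

**Related work.** Policy caches for regions of an MDP go back to Hauskrecht et al. [2] and Parr [3]. Parr already uses inner and outer models. He asks whether his search procedure finds a polynomial-size cache whenever one exists, and notes that his local conditions are not known to be necessary. We do not analyze his procedure, but give one with the requested property, up to the gap in accuracy.

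Watanabe et al. [4, 5] use inner and outer Pareto approximations for compositional model checking. On a cache miss, their algorithm [5] solves the room for the current exit values. Related caches are built from successor features [6, 7]. These works do not bound the cache against the best one for the given room. Guarantees in hierarchical RL take the exit values or subtask rewards as given [8, 9].

Geometrically, a library is an approximate convex Pareto set. Such sets can be computed within a logarithmic factor of the minimum size, with less loss of accuracy than ours, but from explicit descriptions that can be exponential in $k$ [10, 11]. Daskalakis, Diakonikolas and Yannakakis [12] compare the number of optimization calls with the instance optimum for two objectives. Exact probing of a polytope takes a number of calls linear in its vertices and facets [13], but an arbitrarily small perturbation can multiply these exponentially. Blum, Har-Peled and Raichel [14] obtain dimension-free Euclidean bounds in which accuracy $\varepsilon$ becomes $O(\varepsilon^{1/3})$. To our knowledge, Thm. 3 is the first instance-wise bound whose overheads in both calls and accuracy are polynomial in $k$ and $\log(1/\varepsilon)$.

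Our search uses the determinant swaps of barycentric spanners [15] and a logarithmic barrier, which it climbs rather than descends. Our notion of interchangeability is a form of the Macbeath regions used in polytope approximation [16].

## 2 Preliminaries

*Corners.* Order and powers of vectors are coordinatewise. For $X\subseteq\mathbb R^k_{\ge0}$, let
$$h_X(v)=\sup_{x\in X}x\cdot v,\qquad X^\circ=\{v\ge0: h_X(v)\le1\},$$
with $h_\emptyset=0$. A *corner* is a compact convex subset of $\mathbb R^k_{\ge0}$ with nonempty interior that is closed downward in the orthant. If $X$ is a corner, then so is $X^\circ$, and $X^{\circ\circ}=X$ [17, 18]. Directly from the definition,
$$x\cdot v\le h_{X^\circ}(x)\,h_X(v)\qquad(x,v\ge0).\tag{1}$$

*Covers and optimizers.* A finite set $S\subseteq X$ is an *$\varepsilon$-cover* if $h_S(v)\ge(1-\varepsilon)h_X(v)$ for all $v\ge0$. Write $N_\varepsilon(X)$ for the least size of one.

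A *$\xi$-optimizer* for a corner $X$ takes $a\ge0$ and returns $x\in X$ with $a\cdot x\ge(1-\xi)h_X(a)$. It extends to signed $a$ with the same guarantee: optimize the positive part of $a$, then set $x_i=0$ wherever $a_i<0$. Applying it to an affine function means applying it to the linear part.

## 3 Problem Formulation

*Rooms.* Fix a discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. A room $R$ is a finite MDP with an entrance distribution, whose transitions may also lead to failure or to one of $k$ exits. The *outcome* of a policy $\pi$ is the vector
$$p^\pi_i=\sum_{t\ge1}\gamma^t\Pr[\pi\text{ leaves by exit }i\text{ at step }t].$$
Its entries sum to at most $\gamma$. The outcomes form the convex hull of the outcomes of deterministic stationary policies [19]. Let $P_R$ be its downward closure and write $h_R=h_{P_R}$. We assume that every exit is reachable, so $h_R(e_i)\ge\mu$ for a known $\mu>0$. Then $P_R$ is a corner.

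*Maps.* A map is a finite directed graph. Each inner vertex $u$ carries a room $R(u)$ and has one successor per exit. Each terminal vertex carries a payoff in $[0,1]$. This includes the two-level models of [1], with one room and vertex for each direction of entry.

For a function $V$ on vertices, let $V_u$ be its vector of values at the successors of $u$. Given sets $X_u\subseteq P_{R(u)}$, consider the system
$$V(u)=h_{X_u}(V_u)\text{ at inner vertices},\qquad V=\text{payoff at terminals}.\tag{2}$$
Its right-hand side is a monotone contraction, so it has a unique solution. A *supersolution* (with $\ge$ throughout) lies above the solution, and a *subsolution* lies below. For $X_u=P_{R(u)}$, the solution is the optimal value $V^*$ over all policies of the full environment [2, 3].

*Controllers.* A two-level controller selects a library policy whenever a room is entered. It is *$\varepsilon$-optimal per room* if its value is everywhere at least the solution $V^*_\varepsilon$ of (2) for $X_u=(1-\varepsilon)P_{R(u)}$. Its value is then at least $V^*-\varepsilon H$. If every path meets at most $D$ rooms, its value is also at least $(1-\varepsilon)^DV^*$.

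**Example 1** (One policy per door is not enough; cf. [2]). A one-step room has three actions, with exit probabilities $(0.6,0)$, $(0,0.6)$ and $(0.5,0.5)$. Chain $D$ copies so that both exits lead to the next copy. The best policies for the individual doors give value $(0.6\gamma)^D$, whereas $V^*=\gamma^D$.

*Training.* A *run of accuracy $\xi$* takes exit rewards $v\ge0$. It returns a policy $\pi$ and a vector $q$ with
$$0\le q\le p^\pi,\qquad q\cdot v\ge(1-\xi)h_R(v).$$
It is thus a $\xi$-optimizer for $P_R$. The run is *exact* if $\xi=0$ and $q=p^\pi$. Any probably approximately correct (PAC) RL algorithm, followed by rollouts, implements approximate runs that are all correct with probability $1-\delta$ (Appendix A). A *learner* accesses rooms only through runs and treats the returned policies as black boxes.

**Problem 1.** Maps arrive one at a time. For each, output a controller that is $\varepsilon$-optimal per room, using few runs and few stored policies in total.

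A learner must find good policies, and must also rule out better ones. Accordingly, define
$$C_R(\varepsilon)=N_\varepsilon(P_R)+N_\varepsilon(P_R^\circ).$$

**Theorem 1.** Consider a possibly randomized learner that, given exact runs, solves Problem 1 almost surely on every input. For every room $R$, there is a sequence of one-room maps on which it makes at least $(C_R(\varepsilon)-1)/2$ runs and deploys at least $N_\varepsilon(P_R)$ policies.

The bound applies even to a learner designed with $R$ in mind.

## 4 Obtaining Low-Level Policies

An optimal policy for one reward vector may be a poor addition to a library. It can be nearly a mixture of several useful behaviors, beating them only marginally and on few tasks. This section shows how to move from such a policy to one of the useful behaviors. We state the procedure for general corners, so that it also finds inequalities.

### 4.1 Snapping to an unknown reference set

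Let $0<\tau\le1/4$. Let $X,Y$ be corners such that the *loss* $f(x,y)=1-x\cdot y$ and the set $Y$ satisfy
$$f\ge\tau\text{ on }X\times Y,\qquad \tau e_1,\dots,\tau e_k\in Y\subseteq[0,2]^k.\tag{3}$$
Think of $X$ as policies and of $Y$ as tasks. Let $f_*(y)=\min_{x\in X}f(x,y)$, and set
$$n=k+1,\quad L=\ln\frac{2n}{\tau^2},\quad\Lambda=nL,\quad\sigma=\frac1{24n},\quad\theta=\frac{\sigma^2}{2\Lambda},\quad\xi=\theta\tau.\tag{4}$$
A finite $X^*\subseteq X$ is a *reference set* if every $y\in Y$ has some $x^*\in X^*$ with $f(x^*,y)\le(1+\theta)f_*(y)$. The procedure has $\xi$-optimizers for $X$ and $Y$, but knows no reference set.

Given a task $y_0\in Y$, it maintains a point $p\in X$ and affinely independent tasks $y_1,\dots,y_n\in Y$. Let $c_1(y),\dots,c_n(y)$ be the affine coordinates of $y$ in this basis. Define the affine functions
$$\delta_j(x)=\frac{f(x,y_j)}{f(p,y_j)}-1\quad(0\le j\le n),\qquad g=-\Lambda\delta_0-\sum_{j=1}^n\delta_j .$$

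**Algorithm 1: Snap($y_0$).** Let $p$ be the answer of the $X$-optimizer to $y_0$, and let $(y_1,\dots,y_n)=(0,\tau e_1,\dots,\tau e_k)$. Make one of the following moves at a time until neither applies, then return $p$.

- *Task move.* For $1\le j\le n$, apply the $Y$-optimizer to
$$A_j^\pm(y)=\pm c_j(y)f(p,y_j)-2f(p,y).$$
If an answer $y$ has positive value, replace $y_j$ by $y$.
- *Policy move.* For $1\le j\le n$, apply the $X$-optimizer to $g\pm\sigma\delta_j$. If an answer $x$ has value at least $2\sigma^2$, replace $p$ by $x$.

Task moves look for the tasks most sensitive to a change of $p$. Policy moves retrain on a slightly tilted average of these tasks. The linear parts of $g\pm\sigma\delta_j$ are nonnegative, so for $X=P_R$ every value of $p$ comes with a trained policy.

**Theorem 2** (Snapping). Snap($y_0$) stops after $O(k^4L)$ optimizer calls. Its output $p$ satisfies $f(p,y_0)\le6f_*(y_0)$. Moreover, every reference set contains a point $x^*$ with
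$$|f(x^*,y)-f(p,y)|\le\tfrac12f(p,y)\qquad\text{for all }y\in Y.\tag{5}$$

### 4.2 Growing a library

Call $y\in Y$ a *miss* for $S\subseteq X$ if $f(s,y)>18f_*(y)$ for all $s\in S$.

**Lemma 1.** Start from $S=\emptyset$ and repeatedly add Snap($y$) for an arbitrary miss $y$. Then $|S|\le|X^*|$ at all times, for every reference set $X^*$.

Runs give an optimizer for $P_R$. The ellipsoid method supplies the others.

**Lemma 2.** Let $Z\subseteq[0,1]^k$ be a corner containing every $\tau e_i$. Suppose that for any $v\in[0,1]^k$, one run either shows that $(1-\xi/2)v\in Z$, or yields a halfspace containing $Z$ with $v$ on its boundary. Then $O(k^2L)$ runs implement a $\xi$-optimizer for $Z$.

## 5 Obtaining a Planner

For each room we store an inner model $Q_R\subseteq P_R$, with the corresponding policies, and a set $W_R\subseteq P_R^\circ$. Both start empty. The outer model is $W_R^\circ\supseteq P_R$.

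**Algorithm 2: Planning for one map.**

1. Solve (2) with $X_u=Q_{R(u)}$, and call the solution $U$.
2. At every inner vertex $u$, with $R=R(u)$ and $v=U_u$, test whether
$$(1-\varepsilon)\,h_{W_R^\circ}(v)\le h_{Q_R}(v).\tag{6}$$
If all tests pass, output the planner that is greedy for $U$.
3. Otherwise take a failing $R$ and $v$. Rescale $v$ and choose $x\in W_R^\circ$ so that $h_{Q_R}(v)\le1<(1-\varepsilon)\,x\cdot v$.
4. Estimate $h_X(z)$ with the $X$-optimizer for both triples
$$(X,S,z)=(P_R,Q_R,v),\qquad(X,S,z)=(P_R^\circ,W_R,x).$$
Keep the triple with the larger estimate $\hat h$.
5. With $Y=(1-\tau)X^\circ$, add Snap$\big((1-\tau)(1-\xi)z/\hat h\big)$ to $S$. Return to step 1.

Here $\tau=\varepsilon/120$ and $\xi$ is given by (4). Thus $\xi=\varepsilon/\kappa$ with
$$\kappa=120/\theta=O(k^3\log(k/\varepsilon)).$$
Steps 4 and 5 use rescaled coordinates, fixed by $k$ initial runs (Appendix C).

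**Theorem 3** (Main theorem). Let $0<\varepsilon\le1/2$, and let runs have accuracy $\varepsilon/(2\kappa)$. On any sequence of maps, even one chosen adaptively:

1. Algorithm 2 returns for every map a controller that is $\varepsilon$-optimal per room.
2. For every room, $|Q_R|\le N_{\varepsilon/\kappa}(P_R)$ and $|W_R|\le N_{\varepsilon/\kappa}(P_R^\circ)$ at all times.
3. The total number of runs in $R$ is $O(k^6\log^2(k/\varepsilon))\cdot C_R(\varepsilon/\kappa)$.

Apart from training, one pass through the algorithm takes polynomially many arithmetic operations and linear programs.

The algorithm can also be used before any map is known, by repeating steps 3–5 while some $v\ge0$ violates (6). Finding such a $v$ needs no runs, and takes polynomial time for fixed $k$ by vertex enumeration. The same bounds hold, and the final library is certified for all maps.

For a fixed number of exits, the gap in accuracy costs little at most scales.

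**Corollary 1.** Fix $k$ and let $J$ be large. For every room, and for at least 99% of the accuracies $\varepsilon\in\{2^{-1},\dots,2^{-J}\}$, Algorithm 2 makes at most $J^{O(k)}C_R(\varepsilon)$ runs.

*End-to-end guarantees.* A loss per room can accumulate over $H$ rooms. We now ask directly for value at least $(V^*)^\beta$. For $\beta=1+\varepsilon$ this implies additive error at most $\varepsilon$, and it stays informative when $V^*$ is tiny. Write $V^Q$ for the solution of (2) with $X_u=Q_{R(u)}$.

**Theorem 4** (Exact criterion for reuse). Let $\beta\ge1$. For a finite $Q_R\subseteq P_R$, consider the condition
$$h_R(v)^\beta\le h_{Q_R}(v^\beta)\qquad\text{for all }v\ge0.\tag{7}$$
If all rooms of a map satisfy (7), then $V^Q\ge(V^*)^\beta$. If $R$ violates (7), then $V^Q<(V^*)^\beta$ at a vertex of some map built only from copies of $R$, with payoffs in $\{0,1\}$.

**Theorem 5.** Let $0<\varepsilon\le1/2$, and let runs be exact, as they can be for known rooms. There is a learner that returns, for every map in any sequence, a controller of value at least $(V^*)^{1+\varepsilon}$. Its library for $R$ is never larger than any library achieving $(V^*)^{1+\varepsilon/\kappa'}$ in all maps built from $R$, where
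$$\kappa'=O\big(k^3\log^3(kH/(\varepsilon\mu))\big).$$
Each new policy costs $\mathrm{poly}(\kappa')$ runs, and each test of a plan costs one run per vertex.

Because testing uses runs, Thm. 5 bounds the library over the learner's lifetime, but not the total number of runs.

## 6 Case Study

*Retraining on demand* is the following rule. When the library is not within a factor $1-\varepsilon$ of optimal for the current exit values, train a policy for those values and store it.

Let $k$ be even, $0<\zeta<1$ and $b=\gamma/(2k)$. Choose a family $\mathcal F$ of $2^{\Omega(k)}$ sets of $k/2$ exits, with $|F'\setminus F|\ge k/8$ for distinct members, that contains some set and its complement. Consider the one-step room whose actions have the outcomes
$$b(\mathbf 1-e_i)\quad(1\le i\le k),\qquad x^F=(1+\zeta)\,b\,\big(\mathbf 1-\tfrac2k\mathbf 1_F\big)\quad(F\in\mathcal F).$$
Each of the first $k$ actions avoids one door. The others are mixtures of these, improved by the factor $1+\zeta$.

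**Theorem 6.** This room has $N_\zeta(P_R)\le k$ and $N_\zeta(P_R^\circ)\le k+1$. For $\varepsilon=1/(4k)$, retraining on demand stores $2^{\Omega(k)}$ policies on some sequence of one-room maps. This holds with exact runs returning deterministic policies, and even if the library starts with one optimal policy per door.

With $\zeta=\varepsilon/\kappa$, Algorithm 2 stores at most $k$ policies for this room and makes $\mathrm{poly}(k)$ runs, on every sequence of maps.

## 7 Conclusion

The training needed to reuse a room with a guarantee is governed by two covering numbers, one for its policies and one for the inequalities that bound them. A single learner attains their sum on every room, up to factors polynomial in $k$ and $\log(1/\varepsilon)$ in runs and accuracy. The argument uses only a weighted-sum oracle, so it also applies to convex Pareto sets of other maximization problems with nonnegative objectives. It remains open whether the accuracy gap can be made constant, and whether the bound on runs extends to the criterion of Thm. 4.

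## References

1. F. Delgrange, G. Avni, A. Lukina, C. Schilling, A. Nowé, G. A. Pérez. Composing reinforcement learning policies, with formal guarantees. AAMAS 2025. arXiv:2402.13785.
2. M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. UAI 1998.
3. R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. UAI 1998.
4. K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. TACAS 2024.
5. K. Watanabe, M. van der Vegt, S. Junges, I. Hasuo. Compositional value iteration with Pareto caching. CAV 2024.
6. M. Nemecek, R. Parr. Policy caches with successor features. ICML 2021.
7. L. N. Alegre, A. Bazzan, B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. ICML 2022.
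8. Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. NeurIPS 2020.
9. A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
10. I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. SODA 2008.
11. K. L. Clarkson. Algorithms for polytope covering and approximation. WADS 1993.
12. C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the Chord algorithm? SIAM J. Comput., 2016.
13. D. Dobkin, H. Edelsbrunner, C. K. Yap. Probing convex polytopes. STOC 1986.
14. A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. SODA 2016.
15. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.
16. S. Arya, D. M. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.
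17. D. R. Fulkerson. Anti-blocking polyhedra. J. Combin. Theory B, 1972.
18. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
19. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.

# Appendix

## A Proofs from Sect. 3

**Implementing runs.** Normalize $\|v\|_\infty=1$, so that $h_R(v)\ge\mu$. Use the PAC algorithm to obtain $\pi$ with $p^\pi\cdot v\ge h_R(v)-\xi\mu/2$. Estimate each $p^\pi_i$ within $\xi\mu/(4k)$, subtract this margin, and clip at zero. The resulting $q$ satisfies $0\le q\le p^\pi$ and $q\cdot v\ge h_R(v)-\xi\mu$.

Allow the $j$-th run failure probability $\delta/(2j^2)$, split between training and estimation. By Hoeffding's inequality, $O(k^2(\xi\mu)^{-2}\log(2kj/\delta))$ rollouts suffice. Discounting is simulated by stopping a rollout with probability $1-\gamma$ at each step. A union bound covers all runs.

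**Proof of Thm. 1.** Present $R$ once with each rational payoff vector $v\in[0,1]^k$ at its exits.

For each rational $x\ge0$ with $\sum_i x_i\le\gamma$, define a one-step room $R_x$. Its actions have the outcomes of the deterministic stationary policies of $R$, together with $x$. Whenever $x\cdot v\le h_R(v)$, let an exact run on $R_x$ return the same outcome as on $R$. There are countably many such rooms, so for almost every random seed the learner is correct on $R$ and on all $R_x$. Fix such a seed.

Let $Q$ be the set of outcomes deployed on $R$. If $Q$ is finite, correctness and continuity make it an $\varepsilon$-cover of $P_R$. Hence $|Q|\ge N_\varepsilon(P_R)$. We may assume that the learner makes finitely many runs, with nonzero rewards $v^1,\dots,v^m$. Then $m\ge|Q|$. Let
$$W=\{v^j/h_R(v^j):j\le m\}\cup\{\mathbf 1/\gamma\}\subseteq P_R^\circ .$$

For rational $x\in W^\circ$, the learner receives the same answers on $R_x$ as on $R$, so it outputs the same controllers. Correctness on $R_x$ gives
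$$(1-\varepsilon)\,x\cdot v\le h_Q(v)\le h_R(v)\qquad\text{for all }v\ge0.$$
Thus $(1-\varepsilon)h_{P_R^\circ}(x)\le1$, and by density this holds for all $x\in W^\circ$. Applying it to $x/h_W(x)$ for arbitrary nonzero $x\ge0$ shows that $W$ is an $\varepsilon$-cover of $P_R^\circ$. Therefore $m+1\ge N_\varepsilon(P_R^\circ)$, and $2m+1\ge C_R(\varepsilon)$. ∎

## B Proofs from Sect. 4

**Proof of Thm. 2.** Let $M$ be the matrix with rows $(1,y_j)$ for $1\le j\le n$. Define
$$\Phi_0=\ln|\det M|-\sum_{j=1}^n\ln f(p,y_j),\qquad\Phi=\Phi_0-\Lambda\ln f(p,y_0).$$

*Every move raises $\Phi$ by at least $\sigma^2$.* A task move multiplies $|\det M|$ by $|c_j(y)|$. It therefore raises $\Phi$ by
$$\ln\frac{|c_j(y)|\,f(p,y_j)}{f(p,y)}>\ln2 .$$
In particular, the tasks remain affinely independent.

For a policy move, we use that for $d>-1$ and $|s|\le1/2$,
$$(1-s)d-\ln(1+d)\ \ge\ s+\ln(1-s)\ \ge\ -s^2 .$$
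The first inequality follows by minimizing over $d$. Apply this with $s=\pm\sigma$ to $\delta_j(x)$, and with $s=0$ to the other $\delta_i(x)$. The change of $\Phi$ is
$$-\Lambda\ln(1+\delta_0(x))-\sum_{i=1}^n\ln(1+\delta_i(x))\ \ge\ g(x)\pm\sigma\delta_j(x)-\sigma^2\ \ge\ \sigma^2 .$$

*Termination and the task $y_0$.* Initially $\Phi_0\ge k\ln\tau$. By Hadamard's inequality and (3), always $\Phi_0\le n\ln(2\sqrt n/\tau)$. So $\Phi_0$ never exceeds its initial value by more than $nL=\Lambda$.

The initial point has $f(p,y_0)\le f_*(y_0)+\xi\le2f_*(y_0)$. Hence the total increase of $\Phi$ is at most $\Lambda+\Lambda\ln2\le2\Lambda$. There are at most $2\Lambda/\sigma^2=O(k^3L)$ moves, and each search for a move costs at most $4n$ calls.

Since $\Phi$ never decreases, $\Lambda\ln f(p,y_0)$ exceeds its initial value by at most $\Lambda$. Thus $f(p,y_0)\le2e\,f_*(y_0)\le6f_*(y_0)$.

From now on, all objects are those at termination.

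*The final tasks control all tasks.* Write $A_j^\pm(y)=A_j^\pm(0)+a^\pm\cdot y$. No task move applies, so
$$A_j^\pm(0)+(1-\xi)h_Y(a^\pm)\le0.$$
As $h_Y\ge0$, both values $A_j^\pm(0)$ are nonpositive. They sum to $-4$, so each is at least $-4$. It follows that $h_Y(a^\pm)\le8$ and $\max_YA_j^\pm\le8\xi\le\tau$. By (3),
$$|c_j(y)|\,f(p,y_j)\le3f(p,y)\qquad(y\in Y,\ 1\le j\le n).\tag{8}$$

*The final point is stable.* The linear part of $g\pm\sigma\delta_j$ is at most $(\Lambda+n+1)/\tau\le2\Lambda/\tau$ on $X$. The optimizer therefore errs by at most $2\Lambda\xi/\tau=\sigma^2$. No policy move applies, so
$$g(x)+\sigma|\delta_j(x)|\le3\sigma^2\qquad(x\in X,\ 1\le j\le n).\tag{9}$$

*A reference point is nearby.* Let $\bar y\in Y$ be the convex combination of $y_0,\dots,y_n$ with weights proportional to
$$\frac{\Lambda}{f(p,y_0)},\ \frac1{f(p,y_1)},\ \dots,\ \frac1{f(p,y_n)}.$$
Since $f$ is affine in $y$,
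$$g(x)=(\Lambda+n)\Big(1-\frac{f(x,\bar y)}{f(p,\bar y)}\Big).$$
Any reference set contains an $x^*$ with $f(x^*,\bar y)\le(1+\theta)f(p,\bar y)$. Then $g(x^*)\ge-2\Lambda\theta=-\sigma^2$, and (9) gives $|\delta_j(x^*)|\le4\sigma$ for $1\le j\le n$. By (8), every $y\in Y$ satisfies
$$|f(x^*,y)-f(p,y)|=\Big|\sum_{j=1}^nc_j(y)f(p,y_j)\delta_j(x^*)\Big|\le12n\sigma f(p,y)=\tfrac12f(p,y).\qquad∎$$

**Proof of Lemma 1.** Assign to each output a point of $X^*$ satisfying (5). Suppose an earlier output $p$ and a later output $p'=\text{Snap}(y)$ receive the same point $x^*$. Then
$$f(p,y)\le2f(x^*,y)\le3f(p',y)\le18f_*(y),$$
so $y$ was not a miss. The assignment is therefore injective. ∎

**Proof of Lemma 2.** Let $a\ge0$ be nonzero. Run the central-cut ellipsoid method from the ball circumscribing $[0,1]^k$, treating the current center $v$ as follows.

- If $v\notin[0,1]^k$, cut parallel to a violated face of the cube.
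- If the run yields a halfspace containing $Z$, cut with it.
- Otherwise record $(1-\xi/2)v\in Z$ and keep $\{z:a\cdot z\ge a\cdot v\}$.

Only the last kind of cut removes points of $Z$. Each cut multiplies the volume by at most $e^{-1/(2k+2)}$ [18].

Let $z^*$ maximize $a\cdot z$ over $Z$. The set $(1-\xi/2)z^*+(\xi/2)Z$ lies in $Z$ and has volume at least $(\xi\tau/2)^k/k!$. Within $O(k^2\log(k/(\xi\tau)))=O(k^2L)$ steps, one of its points is removed. The center of that step has $a\cdot v\ge(1-\xi/2)h_Z(a)$. The best recorded point thus has value at least $(1-\xi)h_Z(a)$. ∎

## C Proofs from Sect. 5

**Proof of Thm. 3.**

*Coordinates and optimizers.* Train once for each $e_i$, and let $m_i>0$ be the $i$-th coordinate of the answer. Divide outcome coordinates by $m_i$ and multiply reward coordinates by $m_i$. This preserves inner products and covering numbers. In the new coordinates,
$$e_i\in P_R\subseteq[0,2]^k,\qquad e_i/2\in P_R^\circ\subseteq[0,1]^k .$$
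Hence (3) holds for both $X=P_R$ and $X=P_R^\circ$, with $Y=(1-\tau)X^\circ$.

Suppose a run at $v$ returns $q$. If $q\cdot v>1$, then $\{z:q\cdot z\le q\cdot v\}$ contains $P_R^\circ$. Otherwise $(1-\xi/2)v\in P_R^\circ$. By Lemma 2, every optimizer call needed by the algorithm costs $O(k^2L)$ runs.

*Correctness.* Suppose all tests pass. Since $P_R\subseteq W_R^\circ$, each inner vertex satisfies $(1-\varepsilon)h_{R(u)}(U_u)\le U(u)$. So $U$ is a supersolution for $V^*_\varepsilon$, and $U\ge V^*_\varepsilon$.

True outcomes dominate the stored vectors, so $U$ is a subsolution for the value of the greedy controller. Where a library is empty, $U(u)=0$ and the behavior is irrelevant. The controller's value is therefore at least $U$.

*Step 5 is applied to a miss.* By (1) and step 3,
$$h_R(v)\,h_{P_R^\circ}(x)>1/(1-\varepsilon).$$
One factor exceeds $1+\varepsilon/2$, so $\hat h\ge(1-\xi)(1+\varepsilon/2)$.

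Let $y=(1-\tau)(1-\xi)z/\hat h$. From $(1-\xi)h_X(z)\le\hat h\le h_X(z)$ we get $y\in Y$ and $f_*(y)\le\tau+\xi\le2\tau$. Both triples satisfy $h_S(z)\le1$. Thus every $s\in S$ has
$$f(s,y)\ge1-\frac1{1+\varepsilon/2}\ge\frac\varepsilon3>36\tau\ge18f_*(y).$$

*Counting.* Every $\xi$-cover $X^*$ of $X$ is a reference set, because
$$\min_{x\in X^*}f(x,y)\le f_*(y)+\xi\le(1+\theta)f_*(y).$$
Lemma 1, applied to $Q_R$ and to $W_R$, gives part 2. Consequently step 5 is executed at most $C_R(\xi)$ times for $R$ over the whole sequence. The algorithm therefore stops on every map, which completes part 1. Each execution of steps 4 and 5 costs $O(k^4L)\cdot O(k^2L)$ runs, which gives part 3. ∎

**Proof of Corollary 1.** In the rescaled coordinates, both corners lie in $[0,2]^k$ and satisfy $h_X(v)\ge\|v\|_\infty/2$. Choosing one point of $X$ in each grid cell of side $\varepsilon/(2k)$ that meets $X$ gives an $\varepsilon$-cover. So $a_j=\log C_R(2^{-j})$ is nonnegative, nondecreasing and $O(k(j+\log k))$.

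For the accuracies considered, $\kappa\le2^s$ with an integer $s=O(\log J)$. Telescoping gives
$$\sum_{j=1}^J(a_{j+s}-a_j)\le s\,a_{J+s}=O(kJ\log J).$$
By Markov's inequality, 99% of the terms are $O(k\log J)$. Apply Thm. 3. ∎

**Proof of Thm. 4.** Assume (7) and let $U=V^Q$. At inner vertices,
$$h_{R(u)}(U_u^{1/\beta})\le h_{Q_{R(u)}}(U_u)^{1/\beta}=U(u)^{1/\beta}.$$
At terminals, $U^{1/\beta}\ge U$. So $U^{1/\beta}$ is a supersolution for $V^*$, which proves the first claim.

Now suppose that $R$ violates (7). By homogeneity, some $v$ has $h_R(v)>1>h_{Q_R}(v^\beta)$. These inequalities survive small changes of $v$ and $\beta$. We may therefore choose $p\in P_R$, $\beta'>\beta$, $\lambda>1$ and integers $z_i$ such that $v_i=\lambda^{z_i}$ satisfies
$$p\cdot v\ge1\ge h_{Q_R}(v^{\beta'}).$$
Let $z=\max_i|z_i|$, and let $D\ge2$ be an integer. Place a copy of $R$ at each integer $\ell$ with $-D<\ell<0$, and let exit $i$ lead to $\ell+z_i$. Successors $\ell\ge0$ are terminals with payoff 1. Successors $\ell\le-D$ are terminals with payoff 0.

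The function $\lambda^{\beta'\ell}$ is a supersolution for $V^Q$. The function $\lambda^{-z}(\lambda^\ell-\lambda^{-D})$ is a subsolution for $V^*$: it is at most the payoff at terminals, and at inner vertices we use $p\cdot v\ge1$ and $\sum_ip_i\le1$. At $\ell=1-D$ we obtain
$$V^Q(\ell)\le\lambda^{\beta'\ell},\qquad V^*(\ell)\ge\lambda^{-z}(1-1/\lambda)\,\lambda^\ell .$$
Since $\beta'>\beta$, we have $V^Q(\ell)<V^*(\ell)^\beta$ for large $D$. ∎

**Proof of Thm. 5.** Replace $\varepsilon$ by $\varepsilon/\ln(e/\mu)$, so that $\varepsilon\ln(1/\mu)\le1$, and let $\beta=1+\varepsilon$.

The learner computes $U=V^Q$ and tests the inequality in (7) at $v=U_u^{1/\beta}$ for each inner vertex $u$. The first part of the previous proof uses only these vectors. So if all tests pass, the greedy controller has the required value. We show that a failed test yields a miss for a suitable $Y$, and that the competing library is a reference set. The learner adds Snap of that miss and repeats, and Lemma 1 finishes the proof.

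*The tasks.* Fix $R$ and write $h=h_R$. Let $J=O(\log(H/\varepsilon))$ be the least positive integer with $(36/35)^J>4H(J+1)/\varepsilon$. Put $\rho=\beta^{1/(J+1)}$ and $\eta=\rho-1$, so that $\varepsilon/(2J+2)\le\eta\le1$. Take
$$X=P_R,\qquad Y=\{y\ge0:h(y^\rho)\le1\},\qquad\tau=\min\{\mu,\ \eta/(4H)\},$$
with the other parameters as in (4). Hölder's inequality gives
$$h(y)\le\gamma^{1-1/\rho}\,h(y^\rho)^{1/\rho},\qquad\gamma^{1-1/\rho}\le1-\frac\eta{2H}.\tag{10}$$
Hence $f\ge\tau$ and $Y\subseteq P_R^\circ$. Also $e_i\in Y$. So (3) holds after rescaling with $m_i=h(e_i)$, and then $Y\subseteq[0,1]^k$. Powers are always taken in the original coordinates.

A run at $y^\rho$ returns some $p$. Either it shows that $y\in Y$, or the gradient at $y$ of the convex function $w\mapsto p\cdot w^\rho$ gives a halfspace containing $Y$. So Lemma 2 supplies an optimizer for $Y$.

*A failed test yields a miss.* Scale the failing vector so that $h(v)=1>h_{Q_R}(v^\beta)$. By Hölder's inequality, $h_{Q_R}(v^t)<1$ for all $1\le t\le\beta$. Since $v_i\le1/\mu$, these $t$ also satisfy
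$$\ln h(v^t)\le(t-1)\ln(1/\mu)\le1.$$

For $1\le j\le J+1$, let $t_j=\rho^j$ and $\psi_j=t_j^{-1}\ln h(v^{t_j})$. These values take $J+1$ runs to compute. By (10), they increase with $j$, and $\psi_1\ge\eta/(2H)$. As $\psi_{J+1}\le1$, the choice of $J$ gives some $j\le J$ with $\psi_j\ge\frac{35}{36}\psi_{j+1}$.

Put $a=t_j\psi_{j+1}\in(0,1]$ and $y=e^{-a}v^{t_j}$. Then $h(y^\rho)=1$, so $y\in Y$. Moreover,
$$f_*(y)=1-e^{-t_j(\psi_{j+1}-\psi_j)}\le\frac a{36},\qquad f(q,y)>1-e^{-a}\ge\frac a2\quad(q\in Q_R).$$
Thus $y$ is a miss.

*The competitor is a reference set.* Let $\beta_0=1+\theta\eta/3$. Let $Q^*$ be the outcomes of a library achieving $(V^*)^{\beta_0}$ in all maps built from $R$. By Thm. 4, it satisfies (7) with exponent $\beta_0$.

The task $y=0$ is trivial, so let $y\in Y$ be nonzero. The function $G(t)=\ln h(y^t)$ is convex for $t>0$, being a maximum of log-sum-exp functions. It has $G(1)<0$ and $G(\rho)\le0$. Comparing slopes,
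$$G(1)-G(1/\beta_0)\le(1-1/\beta_0)\,\frac{G(\rho)-G(1)}\eta\le\frac\theta3\,|G(1)| .$$
Therefore
$$\ln h_{Q^*}(y)\ge\beta_0G(1/\beta_0)\ge(1+\theta/3)^2G(1)\ge(1+\theta)G(1).$$
Bernoulli's inequality now gives
$$1-h_{Q^*}(y)\le1-h(y)^{1+\theta}\le(1+\theta)f_*(y),$$
so $Q^*$ is a reference set.

The ratio of the original $\varepsilon$ to $\beta_0-1$ is $O(J\ln(e/\mu)/\theta)$, which is within the stated bound on $\kappa'$. ∎

## D Proof from Sect. 6

**Proof of Thm. 6.** The family $\mathcal F$ exists by greedy selection, starting from a set and its complement. There are at least $2^k/(k+1)$ sets of size $k/2$. Each choice excludes only sets within Hamming distance $k/4$, of which there are at most $2^{0.82k}$.

The downward closure of the convex hull of the first $k$ outcomes is
$$P_0=\Big\{x:\ 0\le x_i\le b,\ \sum_ix_i\le(k-1)b\Big\},$$
and $P_0\subseteq P_R\subseteq(1+\zeta)P_0$. So these $k$ outcomes form a $\zeta$-cover of $P_R$. Likewise, the $k+1$ vectors $e_i/b$ and $\mathbf 1/((k-1)b)$, divided by $1+\zeta$, form a $\zeta$-cover of $P_R^\circ$.

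Every exit lies outside some member of $\mathcal F$. Hence training for a single door returns an action of the form $x^F$.

Now present the payoffs $v^F=\mathbf 1-\mathbf 1_F$ for all $F\in\mathcal F$. The first $k$ actions have value at most $bk/2$, and
$$x^{F'}\cdot v^F=(1+\zeta)\,b\,\Big(\frac k2-\frac{2|F'\setminus F|}k\Big).$$
So $x^F$ is the unique optimum, and every other $x^{F'}$ attains at most a fraction $1-1/(2k)<1-\varepsilon$ of its value. The library only ever contains actions of the form $x^{F'}$. It must therefore acquire $x^F$ for every $F\in\mathcal F$. ∎
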